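# The price of monotone finetuning in group selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical information criteria and false discovery rate procedures finetune a selection in a monotone way: enlarging the selected observations never leads to a smaller model. The mirror corrected Mallows' Cp, whose penalty is evaluated at a random threshold, is not bound by this property. This paper determines what monotonicity costs in a sparse signal-plus-noise model with $r$ groups of size $w$, about $s$ of which are active. For every regular noise density with finite variance, no monotone rule improves on the best fixed threshold by more than a constant factor in the worst case relative excess loss. The factor lost with respect to the best model size tends to one for normal noise. It is of order $(r/s)^{1/(\nu-1)}$ for Student noise with $\nu$ degrees of freedom. For Laplace noise its exact order is $[\tau^{2\sqrt w}/(\log\tau)^{w-1}]^{1/(2\sqrt w+1)}$, where $\tau\sim\log(r/s)$. The minimiser of the mirror corrected criterion attains the factor one in all these cases. For exponential or heavier tails, no non-random penalty can therefore replace its random thresholds.

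**Keywords**

Sparsity; Group selection; Information criterion; Mirror effect; Heavy tails; Oracle inequality

## 1 Introduction

Sparse variable selection usually takes two steps. An algorithm such as the group lasso [20] produces a sequence of candidate models, and a finetuning rule decides where to stop. When the selected coefficients are estimated by least squares, the natural benchmark is the candidate with the smallest loss. A rule is called efficient if the ratio of its loss to this benchmark tends to one.

The familiar rules are of two kinds. Information criteria add a function of the model size to the residual sum of squares. Examples with known variance are Mallows' Cp [14], AIC [3], BIC [18], the risk inflation criterion [10] and the penalties of Birgé and Massart [6]. Multiple testing procedures, such as that of Benjamini and Hochberg [5], compare the ordered observations with a list of critical values. Both kinds are *monotone*. If they accept a model, they accept one at least as large when the observations in that model are made larger.

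The mirror correction of Jansen [11], extended to groups and to general noise densities by Marquis and Jansen [15], has another form. Its penalty depends on the random threshold that separates the selected groups from the others. In [15] this threshold is a device for approximating the degrees of freedom. The guarantee given there concerns the minimiser of the *expected* criterion, and it requires coefficients below twice the threshold to be negligible. This raises the question addressed here. Does the random threshold achieve something that no choice of a classical penalty can achieve, and if so, how much?

The closest negative result is due to Arlot [4], who shows that penalties based on the dimension lose a constant factor in heteroscedastic regression. There, the best model is not among those that minimise the residual sum of squares for their size. Here the noise is homoscedastic, the benchmark is confined to exactly those models, and the factor is unbounded.

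On the positive side, for normal noise, false discovery rate thresholding is asymptotically minimax [2]. It also attains the risk of the best soft threshold signal by signal [13], although that analysis excludes hard thresholds. For classification, it is asymptotically optimal in exponential power location models with tails lighter than Laplace [17]. The Laplace location model falls outside the theory in [17], and also outside that in [1].

Several ingredients of the answer are known in multiple testing. Strong signals let false positives ride along in the Benjamini–Hochberg procedure [8]. The best level of that procedure depends on the signal strength, which is one motivation for the support line procedure [19]. The latter is not monotone [16]. These observations concern particular procedures, and do not bound the performance of all monotone rules.

Our main result is such a bound, together with a matching upper bound. It holds for every fixed group size and every regular noise density with finite variance, and it gives a necessary and sufficient condition for the existence of an efficient classical criterion. A second result shows that the obstruction is monotonicity itself, because the mirror corrected criterion is efficient for all these densities.

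Section 2 defines the rules to be compared. The main result, Proposition 3.2, is stated in Section 3 and evaluated for light, exponential and heavy tails in Section 4. Section 5 treats the mirror corrected criterion. The longer proofs are collected in the appendices.

## 2 Finetuning a group selection

### 2.1 The signal-plus-noise model

We observe $r$ groups of a fixed size $w\geqslant1$,

$$\boldsymbol Y_j=\boldsymbol\mu_j+\boldsymbol\varepsilon_j\in\mathbb R^w,\qquad j=1,\dots,r. \tag{1}$$

The $n=rw$ errors are independent, with a known density $f$, mean zero and variance $\sigma^2$. Let $\boldsymbol\xi$ be a generic group of errors and $\|\cdot\|$ the Euclidean norm. Put $v=w\sigma^2$ and

$$\bar F(t)=P(\|\boldsymbol\xi\|\geqslant t),\qquad Q(t)=E\left[\|\boldsymbol\xi\|^2\,\mathrm I(\|\boldsymbol\xi\|\geqslant t)\right].$$

Write $R_j=\|\boldsymbol Y_j\|$ and order these values as $R_{(1)}>\dots>R_{(r)}$, with $R_{(0)}=\infty$ and $R_{(r+1)}=0$. Group lasso followed by orthogonal projection keeps the $l$ groups with the largest norms and sets the others to zero. Denote this estimator by $\widehat{\boldsymbol\mu}_l$ and its loss by $L_l=\|\widehat{\boldsymbol\mu}_l-\boldsymbol\mu\|^2$.

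A finetuning rule $\widehat l$ is a measurable function of the ordered norms, with values in $\{0,\dots,r\}$. Its relative loss is

$$\mathrm{RL}(\widehat l)=L_{\widehat l}\,\big/\min_{0\leqslant l\leqslant r}L_l. \tag{2}$$

### 2.2 Monotone rules

**Definition 2.1** *A rule is monotone if, for any two decreasingly ordered vectors $\boldsymbol z$ and $\boldsymbol z'$,*

$$\widehat l(\boldsymbol z)=l\ \text{ and }\ z_i'\geqslant z_i\text{ for all }i\leqslant l\quad\Longrightarrow\quad\widehat l(\boldsymbol z')\geqslant l.$$

By a classical criterion we mean the rule that takes the largest minimiser of

$$\|\boldsymbol Y-\widehat{\boldsymbol\mu}_l\|^2+\mathrm{pen}(l), \tag{3}$$

where pen is an arbitrary non-random function. Such a rule is monotone. Indeed, $l$ is at least as good as $k<l$ exactly when $\sum_{k<i\leqslant l}z_i^2\geqslant\mathrm{pen}(l)-\mathrm{pen}(k)$, and this remains true for $\boldsymbol z'$. A mirror correction simulated in advance at $\boldsymbol\mu=\boldsymbol0$, as is done for trees in [12], is of the form (3).

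The step-up rule $\max\{l:z_l\geqslant c_l\}$ and the step-down rule $\max\{l:z_i\geqslant c_i\text{ for all }i\leqslant l\}$ are also monotone, whatever the critical values $c_i$.

### 2.3 The mirror corrected criterion

Let $H(t)=Q(t)-v\bar F(t)$, with $H(\infty)=0$. The mirror corrected Cp is

$$\widetilde\Lambda_l=\frac1n\|\boldsymbol Y-\widehat{\boldsymbol\mu}_l\|^2+\frac{2lw}{n}\sigma^2+\frac2n\sum_{j=1}^rH(T_{l,j})-\sigma^2. \tag{4}$$

Section 4.2 of [15] takes $T_{l,j}=R_{(l+1)}$. We allow any thresholds $T_{l,j}\in[R_{(l+1)},R_{(l)}]$, which includes the choice of the $l$th largest norm among the groups other than $j$. A minimiser of (4) is denoted by $\widetilde l$.

## 3 The price of monotonicity

### 3.1 Assumptions

The noise density is fixed and satisfies the following conditions.

(A1) The density $f$ is positive, with mean zero and finite variance.

(A2) The Fisher information for location and scale is finite. More precisely, $\sqrt f$ is locally absolutely continuous and $\int(1+u^2)[(\sqrt f)'(u)]^2du<\infty$.

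Neither symmetry nor unimodality is needed. The conditions cover the normal and Laplace densities, Student densities with $\nu>2$ degrees of freedom, and $f(u)\propto\exp(-|u|^\gamma)$ with $\gamma>1/2$.

Sparsity is measured by the ideal risk of [7] in units of $v$, which counts the effective number of non-zero groups. For integers $s=s_r$, define

$$D(\boldsymbol\mu)=\sum_{j=1}^r\min\left(\|\boldsymbol\mu_j\|^2/v,\,1\right),\qquad\Theta_r=\{\boldsymbol\mu:\ s/2\leqslant D(\boldsymbol\mu)\leqslant s\}. \tag{5}$$

Let $a_r$ be the solution of $rQ(a_r)=a_r^2$. It measures the size of the largest errors, and $a_r^2=o(r)$. For normal, Laplace and Student noise, $a_r^2$ is of order $\log r$, $\log^2r$ and $r^{2/\nu}$ respectively.

(A3) **Asymptotic sparsity:** as $r\to\infty$, we have $s/r\to0$ and $s/a_r^2\to\infty$.

The second condition prevents a single false positive from dominating the benchmark. A sequence of rules is *efficient* if $\mathrm{RL}\to1$ in probability, uniformly on $\Theta_r$. Monotone rules are allowed to depend on $f$, $w$, $r$ and $s$.

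### 3.2 Definition of the price and main result

For $t\geqslant0$ and $\boldsymbol\theta\in\mathbb R^w$, put

$$q(t)=\frac rsQ(t),\qquad\beta(t,\boldsymbol\theta)=\|\boldsymbol\theta\|^2P(\|\boldsymbol\theta+\boldsymbol\xi\|<t),\qquad\rho(t,\boldsymbol\theta)=q(t)+v+\beta(t,\boldsymbol\theta). \tag{6}$$

Suppose that $s$ groups equal $\boldsymbol\theta$ and that the threshold is $t$. The three terms of $\rho$ then represent, per non-zero group, the cost of false positives, of estimation and of false negatives.

**Definition 3.1** *The price of monotonicity is*

$$\Pi_r=\inf_{\lambda\geqslant0}\ \sup_{t\geqslant0,\ \boldsymbol\theta\in\mathbb R^w}\ \frac{\rho(\lambda,\boldsymbol\theta)}{\rho(t,\boldsymbol\theta)}. \tag{7}$$

This deterministic quantity involves only fixed thresholds and the distribution of one group. The next result justifies its name.

**Proposition 3.2** *(main result) Assume (A1)–(A3). There are positive constants $c$ and $C$, depending only on $f$ and $w$, with the following properties.*

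*(i) For every sequence of monotone rules and every $\delta>0$,*

$$\liminf_{r\to\infty}\ \sup_{\boldsymbol\mu\in\Theta_r}P\left(\mathrm{RL}(\widehat l)-1\geqslant c(\Pi_r-1)-\delta\right)\geqslant\frac12. \tag{8}$$

*(ii) There are non-random $\lambda_r$ such that the classical criterion with $\mathrm{pen}(l)=\lambda_r^2l$ satisfies, for every $\delta>0$,*

$$\lim_{r\to\infty}\ \inf_{\boldsymbol\mu\in\Theta_r}P\left(\mathrm{RL}(\widehat l)-1\leqslant C(\Pi_r-1)+\delta\right)=1. \tag{9}$$

Appendix B contains the proof. Informally, the lower bound arises as follows. When the non-zero groups lie near the threshold, it pays to accept some false positives in order to recover them. Now make the recovered groups very large and the missed ones small. The false positives no longer buy anything, but a monotone rule has to keep them.

**Corollary 3.3** *Under (A1)–(A3), the following are equivalent: (a) some sequence of classical criteria is efficient; (b) some sequence of monotone rules is efficient; (c) $\Pi_r\to1$.*

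**Proof.** Classical criteria are monotone, so (a) implies (b). If $\Pi_r-1\geqslant\delta_0>0$ along a subsequence, then (8) with $\delta=c\delta_0/2$ excludes (b). Finally, (c) implies (a) by (9). □

## 4 The price for light, exponential and heavy tails

Define $\tau=\tau_r$ by

$$rQ(\tau)=s\tau. \tag{10}$$

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Proposition 4.1** *Under (A1)–(A3), we have $\tau\to\infty$ and $\Pi_r=\mathcal O(\tau)$. Moreover:*

*(i) (Light tails) Suppose that $f$ is continuously differentiable and that, for some $\gamma>1$ and $c,C>0$, the score $\varphi=-f'/f$ satisfies $u\varphi(u)\geqslant c|u|^\gamma-C$ and $|\varphi(u)|\leqslant C(1+|u|)^C$. Then $\Pi_r\to1$.*

*(ii) (Exponential or heavier tails) If $\liminf_{t\to\infty}Q(t+1)/Q(t)>0$, then $\Pi_r\to\infty$.*

*(iii) (Heavy tails) Define $b(t)$ by $\bar F(b(t))=1/t$. If $\liminf_{t\to\infty}Q(t+2b(t))/Q(t)>0$, then $\Pi_r\asymp\tau$.*

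*(iv) (Laplace noise) If $f(u)=e^{-|u|}/2$, then $\tau\sim\log(r/s)$ and*

$$\Pi_r\asymp\left[\frac{\tau^{2\sqrt w}}{(\log\tau)^{w-1}}\right]^{1/(2\sqrt w+1)}. \tag{11}$$

The calculations, including those for Table 1, are in Appendix C.

| Noise | Best monotone rule | Mirror corrected Cp |
|---|---|---|
| $\exp(-\lvert u\rvert^\gamma)$ with $\gamma>1$, including normal | $1+o(1)$ | $1+o(1)$ |
| Laplace, $w=1$ | $\asymp[\log(r/s)]^{2/3}$ | $1+o(1)$ |
| Laplace, general $w$ | as in (11) | $1+o(1)$ |
| $\exp(-\lvert u\rvert^\gamma)$ with $1/2<\gamma<1$ | $\asymp[\log(r/s)]^{1/\gamma}$ | $1+o(1)$ |
| Student, $\nu>2$ | $\asymp(r/s)^{1/(\nu-1)}$ | $1+o(1)$ |

Table 1: Worst case relative loss on $\Theta_r$, in the sense of Proposition 3.2. The last column follows from Corollary 5.2.

For Laplace noise, grouping raises the price. The exponent of $\tau$ is $2/3$ for singletons and about $0.86$ for groups of ten. The reason is that a false positive needs only one large error, so its probability decays at rate $1$ in the threshold. Hiding a signal that is spread evenly over its group requires a displacement along the diagonal, whose probability decays at rate $\sqrt w$. Lowering the threshold is therefore more rewarding for larger groups, and a monotone rule cannot safely do so.

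## 5 Random thresholds avoid the price

Proposition 3.2 leaves open whether any rule at all can be efficient when $\Pi_r\to\infty$. The following oracle inequality settles this.

**Proposition 5.1** *Assume (A1) and (A2). For every $\delta>0$ there are $\kappa>0$ and $C_\delta<\infty$, depending only on $f$, $w$ and $\delta$, such that for all $r$ and all $\boldsymbol\mu$ with $D(\boldsymbol\mu)\leqslant\kappa r$,*

$$E\left[L_{\widetilde l}-(1+\delta)\min_lL_l\right]_+\leqslant C_\delta\,a_r^2. \tag{12}$$

The proof occupies Appendix D. The inequality concerns the minimiser of the observed criterion, and it allows coefficients near the threshold.

**Corollary 5.2** *Under (A1)–(A3), the rule $\widetilde l$, which does not use $s$, is efficient. Also $EL_{\widetilde l}/E\min_lL_l\to1$ uniformly on $\Theta_r$. If $\Pi_r\to\infty$, there is a $c>0$ such that every sequence of monotone rules has $L_{\widehat l}\geqslant c\,\Pi_rL_{\widetilde l}$ with probability at least $1/2-o(1)$, for some sequence of signals in $\Theta_r$.*

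**Proof.** By (17) below, $\min_lL_l$ is at least of order $s$ on $\Theta_r$, in probability and in mean. Since $a_r^2=o(s)$ and $\delta$ is arbitrary, (12) gives the first two claims. The last one then follows from (8). □

An informal reading of (4) explains the difference. Each further group with norm near a high threshold $t$ reduces $n\widetilde\Lambda_l$ by about $t^2$. Lowering the threshold adds about $2t^2$ times the expected number of pure noise groups that are passed. A batch of groups is thus accepted if it is more than twice as numerous as noise would explain, however many groups were selected before it. The support line procedure [19] at level $1/2$ makes the same comparison.

## 6 Conclusion

For normal noise, a suitable classical penalty matches the mirror corrected Cp to first order. For exponential or heavier tails, every classical penalty and every step-up or step-down procedure loses an unbounded factor, even if it is tuned to the noise density and the sparsity. The order of the smallest attainable factor is given by (7). The mirror corrected criterion avoids this loss through its random thresholds.

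The comparison is asymptotic, and the constants have not been optimised. It assumes a known noise density, a fixed group size and an identity design. Penalties that involve an estimated variance need not satisfy Definition 2.1 and are not covered by the lower bound.

# Appendices

## A Preliminary results

For $t\in[0,\infty]$, let $N(t)=\sum_j\mathrm I(R_j\geqslant t)$ and $L(t)=V(t)+B(t)$, where

$$V(t)=\sum_j\|\boldsymbol\varepsilon_j\|^2\,\mathrm I(R_j\geqslant t),\qquad B(t)=\sum_j\|\boldsymbol\mu_j\|^2\,\mathrm I(R_j<t).$$

Then $L(t)=L_l$ for $t\in(R_{(l+1)},R_{(l)}]$. We abbreviate $D(\boldsymbol\mu)$ to $D$.

The positive constants $c$ and $C$ depend only on $f$ and $w$. The symbol $\Xi$ stands for a non-negative random variable, not depending on $t$, whose mean is at most a constant times $a_r^2$. That constant may also depend on the auxiliary numbers $\eta$, $M$, $t_0$ and $C_0$ below, but not on $r$ or $\boldsymbol\mu$. The values of $c$, $C$ and $\Xi$ may change from line to line. Under (A3), $\Xi=o_P(s)$ uniformly in $\boldsymbol\mu$.

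If $\|\boldsymbol\theta+\boldsymbol\xi\|<t$, then $\|\boldsymbol\theta\|<t+\|\boldsymbol\xi\|$. It follows that

$$\beta(t,\boldsymbol\theta)\leqslant4Q(\|\boldsymbol\theta\|/2)\ \text{ if }\|\boldsymbol\theta\|\geqslant2t,\qquad\beta(t,\boldsymbol\theta)\leqslant4t^2\min(\|\boldsymbol\theta\|^2/v,1)\ \text{ if }t^2\geqslant v. \tag{13}$$

Next,

$$\sup_{t\geqslant\lambda,\ \boldsymbol\theta}\frac{\rho(\lambda,\boldsymbol\theta)}{\rho(t,\boldsymbol\theta)}=1+\frac{q(\lambda)}v. \tag{14}$$

The upper bound holds because $\beta$ increases with $t$ and $\rho\geqslant v$. It is approached by letting first $\|\boldsymbol\theta\|\to\infty$ and then $t\to\infty$.

Under (A3), equation (10) gives $\tau\to\infty$, and hence $\tau=rQ(\tau)/s=o(r/s)$. Take $\lambda=\tau$ in (7). For $t\leqslant\tau$ the ratio is at most $(\tau+v+4\tau^2)/\tau$, and (14) covers $t\geqslant\tau$. Therefore

$$\Pi_r=\mathcal O(\tau)=o(r/s). \tag{15}$$

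The first lemma is a standard bracketing argument.

**Lemma A.1** *Let $X_j(t)\geqslant0$ be functions of $\boldsymbol\varepsilon_j$ and of $t$ in a closed subinterval of $[0,\infty]$. Suppose that they are all non-decreasing or all non-increasing in $t$, have continuous means, and satisfy $X_j(t)\leqslant C_0(a_r^2+\|\boldsymbol\varepsilon_j\|^2)$. Then for $0<\eta<1$, the sum $X=\sum_jX_j$ satisfies $|X(t)-EX(t)|\leqslant\eta EX(t)+\Xi$ for all $t$.*

**Proof.** The terms with $\|\boldsymbol\varepsilon_j\|>a_r$ add up to at most $2C_0\sum_j\|\boldsymbol\varepsilon_j\|^2\mathrm I(\|\boldsymbol\varepsilon_j\|>a_r)$, which has mean $2C_0a_r^2$. Removing them preserves the continuity of the means, because both parts are monotone in the same direction. We may thus assume $X_j\leqslant K=2C_0a_r^2$.

Put $h=\eta/3$. Form a finite grid from the two endpoints and one solution of $EX(t)=K(1+h)^i$ for each integer $i\geqslant0$ for which a solution exists. At a grid point with mean $m\geqslant K$,

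$$E\left(|X-m|-hm\right)_+\leqslant\frac{E(X-m)^4}{(hm)^3}\leqslant\frac{3K^2m^2+K^3m}{(hm)^3}\leqslant\frac{4K^2}{h^3m}.$$

At an endpoint with $m<K$, the left side is at most $2K$. The sum of these excesses over the grid is therefore a variable $\Xi$. The means $m'\leqslant m''$ at neighbouring grid points satisfy $m''\leqslant(1+h)m'+K$. By monotonicity,

$$\frac{1-h}{1+h}EX(t)-K-\Xi\leqslant X(t)\leqslant(1+h)^2EX(t)+2K+\Xi$$

for all $t$, which proves the claim. □

The lemma applies to $V$, to $B$ on $[0,a_r]$, and to sums that do not depend on $t$.

**Lemma A.2** *Let $M\geqslant\sqrt v$ and $0<\eta\leqslant1/2$. Put $J=\{j:\|\boldsymbol\mu_j\|\leqslant M\}$, and let $V_J$ be the part of $V$ with $j\in J$. For every sufficiently large $t_0$, depending only on $f,w,M,\eta$,*

$$|V_J(t)-rQ(t)|\leqslant\eta\,[rQ(t)+D]+\Xi\qquad\text{for all }t\geqslant t_0, \tag{16}$$

$$D+rQ(\max(t,t_0))\leqslant CL(t)+\Xi\qquad\text{for all }t. \tag{17}$$

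**Proof.** By (A1) and (A2), the function $\psi(\boldsymbol y)=\|\boldsymbol y\|\prod_i\sqrt{f(y_i)}$ and its weak gradient are square integrable. Define

$$Q_{\boldsymbol\theta}(t)=E\left[\|\boldsymbol\xi\|^2\mathrm I(\|\boldsymbol\theta+\boldsymbol\xi\|\geqslant t)\right]=\int_{\|\boldsymbol y\|\geqslant t}\psi^2(\boldsymbol y-\boldsymbol\theta)\,d\boldsymbol y,\qquad g^2(t)=\int_{\|\boldsymbol y\|\geqslant t-M}\|\nabla\psi\|^2\,d\boldsymbol y.$$

For $\|\boldsymbol\theta\|\leqslant M$, integrate the gradient along the segment from $\boldsymbol y$ to $\boldsymbol y-\boldsymbol\theta$. Minkowski's inequality gives $|Q_{\boldsymbol\theta}^{1/2}-Q^{1/2}|\leqslant\|\boldsymbol\theta\|g$, and hence

$$|Q_{\boldsymbol\theta}-Q|\leqslant gQ+(g+g^2)\|\boldsymbol\theta\|^2.$$

At most $D$ groups lie outside $J$, and $\sum_{j\in J}\|\boldsymbol\mu_j\|^2\leqslant M^2D$. Thus

$$|EV_J(t)-rQ(t)|\leqslant g(t)\,rQ(t)+\left[(g(t)+g^2(t))M^2+Q(t)\right]D.$$

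Both $g$ and $Q$ tend to zero, so Lemma A.1 yields (16). In particular, $rQ(\max(t,t_0))\leqslant2V(t)+D+\Xi$.

Finally, $L(t)\geqslant\sum_j\min(\|\boldsymbol\varepsilon_j\|^2,\|\boldsymbol\mu_j\|^2)$, and this sum has mean at least $D\cdot E\min(\|\boldsymbol\xi\|^2,v)$. Lemma A.1 gives $D\leqslant CL(t)+\Xi$, and (17) follows. □

## B Proof of Proposition 3.2

Write $\Delta=\Pi_r-1$.

### B.1 The lower bound

We prove (8) with $c=1/4800$. There is nothing to prove when $\Delta\leqslant\delta$, so we work along the values of $r$ with $\Delta>\delta$.

**A threshold and a difficult signal.** Choose $\lambda$ with $q(\lambda)=v\Delta/100$. By (15) this is possible for large $r$, and $\lambda\to\infty$. By (A3), $rQ(\lambda)/a_r^2\to\infty$, so eventually $\lambda\leqslant a_r$. Put $m_0=r\bar F(\lambda)$ and $m=\lfloor m_0/2\rfloor$. Splitting $Q(\lambda)$ at $a_r$ gives $rQ(\lambda)\leqslant a_r^2m_0+a_r^2$, and so $m_0\to\infty$.

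By (7) and (14), there are $t\leqslant\lambda$ and $\boldsymbol\theta$ with $\rho(\lambda,\boldsymbol\theta)\geqslant(1+0.9\Delta)\rho_0$, where $\rho_0=\rho(t,\boldsymbol\theta)\geqslant v$. Let $p=P(\|\boldsymbol\theta+\boldsymbol\xi\|<\lambda)$. Since $q(\lambda)\leqslant\Delta\rho_0/100$ and $q(\lambda)\leqslant q(t)$, we obtain

$$v+p\|\boldsymbol\theta\|^2\geqslant(1+0.89\Delta)\rho_0, \tag{18}$$

$$\|\boldsymbol\theta\|^2P(t\leqslant\|\boldsymbol\theta+\boldsymbol\xi\|<\lambda)\geqslant0.9\,\delta v. \tag{19}$$

By (13) and (19), $\|\boldsymbol\theta\|\leqslant2\lambda$ for large $r$. Consequently $sp\geqslant0.9\,\delta vs/(4a_r^2)\to\infty$.

Also $\|\boldsymbol\theta\|\to\infty$. Otherwise, along a subsequence, (18) would keep $q(t)$ bounded. This forces $t\to\infty$, and the left side of (19) would tend to zero.

Let $\boldsymbol\mu$ have its first $s$ groups equal to $\boldsymbol\theta$ and the others equal to zero. Then $D(\boldsymbol\mu)=s$ for large $r$, and $EL(t)\leqslant s\rho_0$. By Lemma A.1,

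$$\min_lL_l\leqslant(1+o_P(1))\,s\rho_0. \tag{20}$$

Put $k=\lceil s-sp+(sp)^{2/3}+2m_0\rceil$. Chebyshev's inequality gives $P(N(\lambda)\leqslant k)\to1$. Hence the union of the events

$$A_1=\{\widehat l<k+m\},\qquad A_2=\{k+m\leqslant\widehat l\leqslant s+m,\ N(\lambda)\leqslant k\},\qquad A_3=\{\widehat l>s+m\}$$

has probability tending to one. For each $r$, either $A_2$ is non-empty, or one of $A_1$ and $A_3$ has probability at least $1/2-o(1)$.

**The rule selects too few groups.** Suppose that $P(A_1)\geqslant1/2-o(1)$. On $A_1$, at least $sp-(sp)^{2/3}-3m_0$ non-zero groups are missed. Counting only the loss in the first $s$ groups, we find

$$L_{\widehat l}\geqslant\sum_{j\leqslant s}\min(\|\boldsymbol\varepsilon_j\|^2,\|\boldsymbol\theta\|)+\left[sp-(sp)^{2/3}-3m_0\right]\left(\|\boldsymbol\theta\|^2-\|\boldsymbol\theta\|\right).$$

The first sum is $(1+o_P(1))sv$, because $\|\boldsymbol\theta\|\to\infty$. Moreover,

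$$3m_0\|\boldsymbol\theta\|^2\leqslant12\lambda^2m_0\leqslant12\,rQ(\lambda)\leqslant0.12\,s\Delta\rho_0.$$

By (18), on $A_1$,

$$L_{\widehat l}\geqslant\left[(1-o_P(1))(1+0.89\Delta)-0.12\Delta\right]s\rho_0.$$

Together with (20) and $\Delta>\delta$, this gives $\mathrm{RL}(\widehat l)\geqslant1+\Delta/2$ with probability at least $1/2-o(1)$.

**The rule selects too many groups for a second signal.** If $A_2$ is non-empty, fix one outcome in it, with ordered norms $\boldsymbol z$, and put $s'=\widehat l(\boldsymbol z)-m$. Then $k\leqslant s'\leqslant s$, and $z_i<\lambda$ for $i>s'$. In the remaining case, where $P(A_3)\geqslant1/2-o(1)$, put $s'=s$.

Let $\boldsymbol\mu'$ consist of $s'$ groups of a very large norm, followed by $s-s'$ groups of norm $\sqrt v$ and $r-s$ zero groups. Then $D(\boldsymbol\mu')=s$. Put $\boldsymbol Y'=\boldsymbol\mu'+\boldsymbol\varepsilon$, with the same noise as in $\boldsymbol Y$, and mark its norms and losses with a prime. Choose the large norm so that, with probability at least $1-1/r$, each of $R_1',\dots,R_{s'}'$ exceeds all the other $R_j'$, all the $R_j$, and $z_1$ if it is defined.

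By Chebyshev's inequality and Lemma A.1, the following also hold with probability tending to one:

- between $m$ and $4m$ of the zero groups have norm at least $\lambda$, and their squared norms add up to at least $rQ(\lambda)/2$;
- the squared norms of the zero groups with norm at least $2\sqrt v$ add up to at least $rQ(2\sqrt v)/2$;
- $L'_{s'}=\sum_{j\leqslant s'}\|\boldsymbol\varepsilon_j\|^2+(s-s')v\leqslant3sv$.

Work on the intersection of these events. If $A_2$ is non-empty, then $R'_{(i)}\geqslant z_i$ for all $i\leqslant s'+m$, so monotonicity gives $\widehat l(\boldsymbol Y')\geqslant s'+m$. In the remaining case, $R'_{(i)}\geqslant R_{(i)}$ for all $i$, so the same conclusion holds on $A_3$.

It remains to show that every $l\geqslant s'+m$ satisfies

$$L_l'-L'_{s'}\geqslant rQ(\lambda)/16. \tag{21}$$

If $R'_{(l)}<2\sqrt v$, then $L_l'\geqslant rQ(2\sqrt v)/2$. This implies (21) for large $r$, since $s=o(r)$ and $Q(\lambda)\to0$.

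Otherwise, each group with rank in $(s',l]$ changes the loss by $\|\boldsymbol\varepsilon_j\|^2-\|\boldsymbol\mu'_j\|^2\geqslant(R'_j-\sqrt v)^2-v\geqslant0$. For the first $m$ of these groups $R_j'\geqslant\lambda$, so the change is at least $(R_j')^2/2$. Their squared norms add up to no less than those of the $m$ largest zero groups, which is at least $rQ(\lambda)/8$. This proves (21).

Since $rQ(\lambda)=sv\Delta/100$ and $L'_{s'}\leqslant3sv$, we conclude that $\mathrm{RL}(\widehat l)\geqslant1+\Delta/4800$ under $\boldsymbol\mu'$, with probability at least $1/2-o(1)$. □

### B.2 The upper bound

Take $\lambda$ attaining the infimum in (7) to within $1/r$. If $\lambda>a_r$, replace it by $a_r$. This raises $\rho(\lambda,\boldsymbol\theta)$ by at most $a_r^2/s=o(1)$. We obtain $\lambda\leqslant a_r$ and $\Delta'=\Delta+o(1)$ with

$$\rho(\lambda,\boldsymbol\theta)\leqslant(1+\Delta')\rho(t,\boldsymbol\theta)\qquad\text{for all }t\text{ and }\boldsymbol\theta. \tag{22}$$

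By (14), $q(\lambda)\leqslant v\Delta'$, so $\lambda\to\infty$ by (15). The criterion with $\mathrm{pen}(l)=\lambda^2l$ has loss $L(\lambda)$.

Fix a small $\eta$. Apply Lemma A.2 with $M=\sqrt v$, taking $t_0$ so large that $\bar F(t_0-\sqrt v)\leqslant\eta$. By (17), with probability tending to one, $s\leqslant CL(t)$ for all $t$. We show that, with probability tending to one uniformly on $\Theta_r$,

$$L(\lambda)-L(t)\leqslant C(\Delta'+\eta)L(t)\qquad\text{for all }t. \tag{23}$$

Since $\eta$ is arbitrary, this implies (9).

**The range $t\geqslant\lambda$.** A group with $\|\boldsymbol\varepsilon_j\|>\|\boldsymbol\mu_j\|$ and $R_j\geqslant\lambda$ has $\|\boldsymbol\varepsilon_j\|\geqslant\lambda/2$. Hence

$$L(\lambda)-L(t)\leqslant V_J(\lambda)+\sum_{j\notin J}\|\boldsymbol\varepsilon_j\|^2\mathrm I(\|\boldsymbol\varepsilon_j\|\geqslant\lambda/2).$$

The last sum has mean at most $sQ(\lambda/2)=o(s)$. By (16), $V_J(\lambda)\leqslant(2v\Delta'+\eta)s+\Xi$. This gives (23).

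**The range $t_0\leqslant t\leqslant\lambda$.** Put $U(t)=rQ(t)+sv+EB(t)$. By Lemmas A.1 and A.2, $U(t)\leqslant CL(t)+\Xi$.

Apply (22) to the at most $s$ groups outside $J$. For $j\in J$, use $\beta(\lambda,\boldsymbol\mu_j)-\beta(t,\boldsymbol\mu_j)\leqslant\eta\|\boldsymbol\mu_j\|^2$. Summing gives

$$EB(\lambda)-EB(t)\leqslant r[Q(t)-Q(\lambda)]+(\Delta'+\eta)U(t).$$

In particular, $EB(\lambda)\leqslant(1+\Delta'+\eta)U(t)$. Lemma A.1 and (16) now yield

$$B(\lambda)-B(t)\leqslant r[Q(t)-Q(\lambda)]+C(\Delta'+\eta)U(t)+\Xi,$$

$$V(\lambda)-V(t)\leqslant V_J(\lambda)-V_J(t)\leqslant-r[Q(t)-Q(\lambda)]+C\eta U(t)+\Xi.$$

Adding these inequalities proves (23).

**The range $t<t_0$.** We have $L(t_0)\leqslant L(t)+B(t_0)$, and $EB(t_0)\leqslant4t_0^2s$ by (13). On the other hand, (17) gives $L(t)\geqslant c\,rQ(t_0)-\Xi$. Therefore $L(t_0)\leqslant(1+o_P(1))L(t)$ uniformly in $t<t_0$, and (23) follows from the case $t=t_0$. □

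## C Calculations for Proposition 4.1

The general upper bound is (15). For lower bounds, define $b_0$ by $\bar F(b_0)=1/2$. For any $t$ and $\boldsymbol\theta$,

$$\Pi_r\geqslant\min\left\{\frac{q(\|\boldsymbol\theta\|+b_0)}v,\ \frac{\|\boldsymbol\theta\|^2}{2\rho(t,\boldsymbol\theta)}\right\}. \tag{24}$$

Indeed, (14) applies if $\lambda\leqslant\|\boldsymbol\theta\|+b_0$, and otherwise $\beta(\lambda,\boldsymbol\theta)\geqslant\|\boldsymbol\theta\|^2/2$.

### C.1 Light tails

Let $f_w$ be the density of $\boldsymbol\xi$. For every unit vector $\boldsymbol e$ and large $u$, the first condition on the score gives

$$\frac{\partial}{\partial u}\log\left[u^{w+1}f_w(u\boldsymbol e)\right]\leqslant-cu^{\gamma-1}.$$

Integration in polar coordinates yields $Q(t+d)\leqslant Q(t)\exp(-cdt^{\gamma-1})$ for large $t$ and all $d>0$. In particular, $Q(t)\leqslant C\exp(-ct^\gamma)$.

Put $d=\tau^{(1-\gamma)/2}$, $\lambda=\tau+d$ and $t_1=\tau-d$. Then $q(\lambda)\to0$ and $q(t_1)/\tau^2\to\infty$. By (14) and (13), the ratio in (7) is at most $1+o(1)$ for $t\geqslant\lambda$ and for $t\leqslant t_1$. For the remaining $t$, it suffices to prove that, uniformly in $\boldsymbol\theta$,

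$$\beta(\lambda,\boldsymbol\theta)\leqslant(1+o(1))\beta(t_1,\boldsymbol\theta)+o(1). \tag{25}$$

The event $\|\boldsymbol\xi\|>\log\tau$ contributes to the left side at most

$$E\left[(\lambda+\|\boldsymbol\xi\|)^2\mathrm I(\|\boldsymbol\xi\|>\log\tau)\right]=\mathcal O(\tau^2Q(\log\tau))=o(1).$$

The rest is $\|\boldsymbol\theta\|^2$ times the integral of $f_w(\boldsymbol y-\boldsymbol\theta)$ over $\|\boldsymbol y\|<\lambda$, $\|\boldsymbol y-\boldsymbol\theta\|\leqslant\log\tau$. The map $\boldsymbol y\mapsto t_1\boldsymbol y/\lambda$ sends this region into the ball of radius $t_1$ and moves each point by at most $2d$. It changes the log-density by $\mathcal O(d\log^C\tau)=o(1)$, and its Jacobian tends to one. This proves (25) and part (i).

### C.2 Heavy tails

Take $t=\tau$ and $\|\boldsymbol\theta\|=\tau+b$ in (24). Then

$$q(\|\boldsymbol\theta\|+b_0)=\tau\,\frac{Q(\tau+b+b_0)}{Q(\tau)},\qquad\frac{\rho(\tau,\boldsymbol\theta)}{\|\boldsymbol\theta\|^2}\leqslant\frac{\tau+v}{\tau^2}+\bar F(b).$$

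Under the condition in (ii), every fixed $b$ gives $\liminf\Pi_r\geqslant1/(2\bar F(b))$, so $\Pi_r\to\infty$. Under the condition in (iii), the choice $b=b(\tau)$ gives $\Pi_r\geqslant c\tau$.

For the examples we use a standard fact [9, Chapter 3]. Distributions with regularly varying tails, and those with tails asymptotic to $Cu^a\exp(-u^\alpha)$ for $0<\alpha<1$, are subexponential. The tail of a sum of $w$ independent copies is then asymptotic to $w$ times the tail of one copy. Applied to the squared errors, this gives $\bar F(t)\sim wP(|\xi_1|\geqslant t)$ for Student noise and for $f\propto\exp(-|u|^\gamma)$ with $\gamma\leqslant1$.

For Student noise, $Q(t)\asymp t^{2-\nu}$ and $b(t)\asymp t^{1/\nu}$. So (iii) applies, with $\tau\asymp(r/s)^{1/(\nu-1)}$. For $\gamma<1$, we have $Q(t)\asymp t^{3-\gamma}\exp(-t^\gamma)$ and $b(t)\asymp(\log t)^{1/\gamma}$. Since $(t+2b(t))^\gamma-t^\gamma\to0$, (iii) applies again, with $\tau\sim[\log(r/s)]^{1/\gamma}$.

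### C.3 Laplace noise

Write $\omega=\sqrt w$ and $\boldsymbol e_0=(1,\dots,1)/\omega$.

**Lemma C.1** *For $b\geqslant1$ and every unit vector $\boldsymbol e$, we have $P(\boldsymbol e^T\boldsymbol\xi\geqslant b)\geqslant c\,b^{w-1}e^{-\omega b}$. Moreover, $P(\boldsymbol e_0^T\boldsymbol\xi\geqslant b)\leqslant C\,b^{w-1}e^{-\omega b}$.*

**Proof.** The sum $S=\sum_i|\xi_i|$ has a Gamma distribution with shape $w$, and is independent of $\boldsymbol\xi/S$. Thus $P(S\geqslant\omega b)\asymp b^{w-1}e^{-\omega b}$. The upper bound follows from $\boldsymbol e_0^T\boldsymbol\xi\leqslant S/\omega$.

For the lower bound, assume by symmetry that $e_1\geqslant\dots\geqslant e_w\geqslant e_{w+1}=0$. Consider the event that all $\xi_i$ are positive and $\xi_1\geqslant\sqrt{1-1/w}\,S$. It has positive probability and is independent of $S$. On this event, $\xi_1+\dots+\xi_k\geqslant S\sqrt k/\omega$ for every $k\leqslant w$. Summation by parts and the triangle inequality give

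$$\boldsymbol e^T\boldsymbol\xi\geqslant\frac S\omega\sum_{k=1}^w(e_k-e_{k+1})\sqrt k\geqslant\frac S\omega\|\boldsymbol e\|=\frac S\omega.\qquad\square$$

By Section C.2, $\bar F(t)\sim we^{-t}$ and $Q(t)\sim wt^2e^{-t}$, so $\tau\sim\log(r/s)$. Let $G$ be the right side of (11), and put $b=2\log(\tau/G)$ and $\lambda=\tau+b/2$. Then $b\asymp\log\tau$, and

$$b^{w-1}e^{-\omega b}\asymp1/G,\qquad G^2e^b=\tau^2,\qquad q(\lambda-d)\asymp Ge^d\ \text{ uniformly for }-b_0\leqslant d\leqslant b. \tag{26}$$

**Lower bound.** Take $\boldsymbol\theta=\lambda\boldsymbol e_0$ and $t=\lambda-b$. By Lemma C.1,

$$P(\|\boldsymbol\theta+\boldsymbol\xi\|<t)\leqslant P(\boldsymbol e_0^T\boldsymbol\xi\leqslant-b)\leqslant C/G.$$

Hence $\rho(t,\boldsymbol\theta)\leqslant C\tau^2/G$. Both terms in (24) are then at least $cG$.

**Upper bound.** Use this $\lambda$ in (7). For $t\geqslant\lambda$, the ratio is $\mathcal O(G)$ by (14). For $t\leqslant\lambda-b$, it is $\mathcal O(\tau^2/q(\lambda-b))=\mathcal O(G)$ by (13). For $t=\lambda-d$ with $0\leqslant d\leqslant b$, it suffices to show that $\beta(\lambda,\boldsymbol\theta)\leqslant CG\rho(t,\boldsymbol\theta)$.

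If $\|\boldsymbol\theta\|>t+b$, then (26) gives

$$\beta(\lambda,\boldsymbol\theta)\leqslant E\left[(\lambda+\|\boldsymbol\xi\|)^2\mathrm I(\|\boldsymbol\xi\|\geqslant b-d)\right]\leqslant C\tau^2e^{d-b}\leqslant CGq(t).$$

If $\|\boldsymbol\theta\|\leqslant t+b$, we claim that $P(\|\boldsymbol\theta+\boldsymbol\xi\|<t)\geqslant c/G$. This gives $\beta(\lambda,\boldsymbol\theta)\leqslant\|\boldsymbol\theta\|^2\leqslant CG\beta(t,\boldsymbol\theta)$, as required.

The claim is immediate for $\|\boldsymbol\theta\|\leqslant t/2$. Otherwise, consider the event

$$\boldsymbol\theta^T\boldsymbol\xi\leqslant-(b+1)\|\boldsymbol\theta\|,\qquad\|\boldsymbol\xi\|\leqslant2\omega b.$$

It has probability at least $c/G$, by Lemma C.1 and $\bar F(2\omega b)=\mathcal O(e^{-2\omega b})$. On this event, for large $r$,

$$\|\boldsymbol\theta+\boldsymbol\xi\|^2\leqslant\|\boldsymbol\theta\|^2-2(b+1)\|\boldsymbol\theta\|+4wb^2<(\|\boldsymbol\theta\|-b)^2\leqslant t^2.$$

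This completes part (iv). □

## D Proof of Proposition 5.1

Define

$$\Lambda(t)=\sum_jR_j^2\,\mathrm I(R_j<t)+2vN(t)+2rH(t)-\sum_j\|\boldsymbol\varepsilon_j\|^2.$$

For a fixed small $\eta$, we construct a random variable $W$, not depending on $t$, such that

$$|\Lambda(t)-2W-L(t)|\leqslant C\eta L(t)+\Xi\qquad\text{for all }t\in[0,\infty]. \tag{27}$$

This is sufficient. Since $H$ is continuous on $[0,\infty]$, we have $\sum_jH(T_{l,j})=rH(t_l)$ for some $t_l\in[R_{(l+1)},R_{(l)}]$. Up to a term not depending on $l$, the value $n\widetilde\Lambda_l$ is therefore a value, or a limit of values, of $\Lambda$ on the interval where $L(t)=L_l$. So (27) gives

$$(1-C\eta)L_{\widetilde l}\leqslant(1+C\eta)\min_lL_l+\Xi,$$

which is (12) when $\eta$ is small enough.

Choose $M$ with $\eta M^2\geqslant v$ and $Q(\eta M)\leqslant\eta^2$. Take $J$ and $t_0\geqslant M+M/\eta$ as in Lemma A.2. Put

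$$Z_j=\boldsymbol\mu_j^T\boldsymbol\varepsilon_j+\|\boldsymbol\varepsilon_j\|^2-v,\qquad W=\sum_{j\in J}\boldsymbol\mu_j^T\boldsymbol\varepsilon_j-\sum_{j\notin J}(\|\boldsymbol\varepsilon_j\|^2-v).$$

Expanding $R_j^2$ gives

$$\tfrac12[\Lambda(t)-L(t)]=\sum_j\left[\boldsymbol\mu_j^T\boldsymbol\varepsilon_j\,\mathrm I(R_j<t)-(\|\boldsymbol\varepsilon_j\|^2-v)\,\mathrm I(R_j\geqslant t)+H(t)\right], \tag{28}$$

which can be rearranged as

$$\tfrac12[\Lambda(t)-L(t)]-W=\sum_{j\notin J}Z_j\,\mathrm I(R_j<t)+\Big[rH(t)-\sum_{j\in J}Z_j\,\mathrm I(R_j\geqslant t)\Big]. \tag{29}$$

**The range $t\geqslant t_0$.** For $j\notin J$, distinguishing whether $\|\boldsymbol\varepsilon_j\|\leqslant\eta\|\boldsymbol\mu_j\|$ or not gives

$$|Z_j|\leqslant3\eta\|\boldsymbol\mu_j\|^2+2\eta^{-1}\|\boldsymbol\varepsilon_j\|^2\mathrm I(\|\boldsymbol\varepsilon_j\|\geqslant\eta M).$$

The last term has mean at most $2\eta$, and there are at most $D$ such groups. By Lemma A.1, the first sum in (29) is at most $3\eta B(t)+4\eta D+\Xi$ in absolute value.

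For $j\in J$, the event $R_j\geqslant t$ implies $\|\boldsymbol\varepsilon_j\|\geqslant M/\eta$, and hence $|Z_j-\|\boldsymbol\varepsilon_j\|^2|\leqslant2\eta\|\boldsymbol\varepsilon_j\|^2$. Also $|H(t)-Q(t)|\leqslant vQ(t)/t^2\leqslant\eta Q(t)$. The bracket in (29) is thus bounded in absolute value by

$$\eta\,rQ(t)+2\eta V(t)+|V_J(t)-rQ(t)|.$$

Now (16) and (17) yield (27).

**The range $t\leqslant t_0$.** Put $h=\eta Q(t_0)$. By (17), it suffices to bound $|\Lambda(t)-L(t)|$ and $|W|$ by $Chr+\Xi$.

Apart from $2rH(t)$, the difference $\Lambda-L$ is a signed combination of the five sums $\sum_jR_j^2\mathrm I(R_j<t)$, $2vN$, $\sum_j\|\boldsymbol\varepsilon_j\|^2$, $V$ and $B$. On $[0,t_0]$, each satisfies the conditions of Lemma A.1, because $a_r\geqslant a_1>0$. Each has mean at most $r$ times a constant depending on $t_0$. Applying the lemma with a sufficiently small tolerance shows that $\Lambda-L$ differs from its mean by at most $hr+\Xi$.

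By (28), that mean is $2\sum_j\zeta(t,\boldsymbol\mu_j)$, where

$$\zeta(t,\boldsymbol\theta)=E\left[\boldsymbol\theta^T\boldsymbol\xi\,\mathrm I(\|\boldsymbol\theta+\boldsymbol\xi\|<t)\right]+E\left[(\|\boldsymbol\xi\|^2-v)\{\mathrm I(\|\boldsymbol\xi\|\geqslant t)-\mathrm I(\|\boldsymbol\theta+\boldsymbol\xi\|\geqslant t)\}\right].$$

For $t\leqslant t_0$ we have $|\zeta|\leqslant t_0\sqrt v+3v$. Furthermore, $\zeta(t,\boldsymbol\theta)\to0$ as $\boldsymbol\theta\to\boldsymbol0$, uniformly in $t$, since the two indicators differ only when $\|\boldsymbol\xi\|$ is within $\|\boldsymbol\theta\|$ of $t$. Hence there is a constant $K$, depending on $f$, $w$, $h$ and $t_0$, with

$$|\zeta(t,\boldsymbol\theta)|\leqslant h+K\min(\|\boldsymbol\theta\|^2/v,1).$$

Choose $\kappa=h/(K+v)$. For $D\leqslant\kappa r$, the mean of $\Lambda-L$ is then at most $4hr$ in absolute value.

Finally, Lemma A.1 bounds the second sum in $W$ by $3vD+\Xi\leqslant3hr+\Xi$ in absolute value. The first sum, say $W_1$, satisfies $|W_1|\leqslant hr+W_1^2/(hr)$. The last term has mean at most $\sigma^2M^2/h$, so it is a variable $\Xi$. This proves (27) and the proposition. □
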